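\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{asu}{\sc Assumption}
\newtheorem{thm}{\sc Theorem}
\newtheorem{lem}{\sc Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\avar}{\mathrm{avar}}

\begin{document}

\title{The realized copula of volatility:\\ A central limit theorem by counting crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the functional central limit theorem of Christensen, Liu, Liu, and Potiron (2026) for the realized distribution function and the realized copula of volatility. The existing proof approximates the latent volatility path uniformly, away from its large jumps. We instead count the estimation windows in which volatility crosses a given band, and we bound their number with Doob's upcrossing argument. Volatility jumps then need no separate treatment, and their activity index drops out of the rate condition. The sampling error is handled by one estimate of a characteristic function, which gives both asymptotic normality and tightness. The copula limit is shown to hold exactly when the limiting process has continuous paths.

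\bigskip \noindent \textbf{JEL Classification}: C14; C32; C58.

\medskip \noindent \textbf{Keywords}: Copula; functional central limit theorem; occupation time; stochastic volatility; strong mixing; upcrossings.
\end{abstract}

\section{Introduction}

The volatilities of different assets tend to rise together, and the form of this dependence matters for the risk of a portfolio. It is hard to measure, because volatility has to be inferred from prices. Li, Todorov, and Tauchen (2013) showed how to recover the occupation measure of a single volatility process from high-frequency returns on a fixed interval. Christensen, Thyrsgaard, and Veliyev (2019) added microstructure noise and a growing time span. Christensen, Liu, Liu, and Potiron (2026), hereafter CLLP, moved to several assets and introduced the realized copula of volatility. Their main result, Theorem 2, is a functional central limit theorem (CLT), on which their confidence bands and goodness-of-fit test rest.

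The proof in CLLP is the only one we know of, and it builds on four substantial results. The high-frequency error is controlled by the uniform approximation theory of Li, Todorov, and Tauchen (2013), which was developed for a fixed span. That theory separates continuous from discontinuous volatility, and it balances large volatility jumps against small ones at a shrinking cutoff. Asymptotic normality comes from Ibragimov's CLT. Tightness comes from an extension, not written out, of an argument in Dehay (2005). The copula is reached through a second approximation, for the ranks, and the Hadamard differentiability lemma of Fermanian, Radulovi\'{c}, and Wegkamp (2004).

We use none of these results, and we simplify the argument in three ways. First, we never approximate the volatility path. A spot variance estimator is close to the \emph{average} variance in its window, however erratic the path is. The average and the spot variance can lie on opposite sides of a band only if volatility crosses the band in that window, and Doob's argument shows that this happens in few windows. Only the drift of volatility enters the bound, so there are no cases to distinguish. Second, one blocking estimate yields both normality and tightness. Third, the copula limit is read off from the expansion of the distribution function, with no separate high-frequency analysis of the ranks.

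Several ingredients are borrowed. The monotone sandwich for occupation times appears in Lemma 2 of Li, Todorov, and Tauchen (2013), and our estimates for price increments are of the standard kind in Jacod and Protter (2012). Higher moments of the crossing number are obtained by the Garsia--Neveu argument (see Dellacherie and Meyer, 1982, Chapter VI). The blocking scheme is Bernstein's (see Ibragimov and Linnik, 1971, Chapter 18). Lemma \ref{lemma:donsker} is a continuous-time version of a theorem of Rio (2000, Chapter 7), from whom we take the idea of attaching random signs to dyadic rectangles. We replace his Fuk--Nagaev inequality by the blocking estimate.\footnote{The recent theorem of Dedecker, Kroll, Merlev\`{e}de, and Wendler (2026) covers far larger classes of functions, but it requires a geometric mixing rate, which is not available here.} The final inversion follows the scheme of Segers (2012), B\"{u}cher and Volgushev (2013), and B\"{u}cher, Segers, and Volgushev (2014). The last paper also supplies the argument that the limit must be continuous. To our knowledge, the crossing count is new in this problem.

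Section \ref{section:setting} describes the model and Section \ref{section:estimation} the estimators. Section \ref{section:theory} states the theorem and compares each hypothesis with its counterpart in CLLP. Section \ref{section:conclusion} concludes. The Appendix contains the complete proof.

\section{The setting} \label{section:setting}

On a filtered probability space $(\Omega,\mathcal{F},(\mathcal{F}_t)_{t\geq0},\Pb)$ satisfying the usual conditions, each of two log-prices $Z=X,Y$ is an It\^{o} semimartingale $Z=Z_0+Z'+J$, with
\begin{equation} \label{equation:price}
Z'_t=\int_0^t b_s\,\dd s+\int_0^t\sigma_s\,\dd W_s,\qquad
J_t=\int_0^t\!\!\int_{|\delta|\leq1}\delta\,\dd(\mu-\nu)+\int_0^t\!\!\int_{|\delta|>1}\delta\,\dd\mu .
\end{equation}
The processes $b$ and $\sigma$ are adapted and c\`{a}dl\`{a}g, $W$ is a Brownian motion, $\delta=\delta(\omega,t,z)$ is predictable, and $\mu$ is a Poisson measure with compensator $\nu=\dd t\otimes\lambda(\dd z)$. All of them depend on $Z$, which we display only when necessary. The two assets may be dependent in any way.

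The spot variance is $V^Z=(\sigma^Z)^2$. The pair $(V^X,V^Y)$ is going to be stationary with continuous margins. We write $H$ for its distribution function, $F$ and $G$ for the margins, and $Q^X$ and $Q^Y$ for their quantile functions. The copula of volatility, $C$, is the distribution function of
\begin{equation}
U_t=\big(F(V_t^X),G(V_t^Y)\big),
\end{equation}
so that $H(x,y)=C(F(x),G(y))$. A copula is nondecreasing and 1-Lipschitz in each argument. Hence, $\nabla C=(\partial_uC,\partial_vC)$ exists almost everywhere and has entries in $[0,1]$. Where a partial derivative does not exist, we give it an arbitrary value in $[0,1]$.

\section{High-frequency estimation} \label{section:estimation}

Prices are recorded at the multiples of $\Delta_n$ in $[0,T]$, and the returns are $\Delta_i^nZ=Z_{i\Delta_n}-Z_{(i-1)\Delta_n}$. Given an integer $k_n$, put $u_n=k_n\Delta_n$. A \emph{window} is an interval $I=[lu_n,(l+1)u_n)$ contained in $[0,T]$, for $l=0,1,\dots$. For $t\in I$, the spot variance is estimated by
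\begin{equation}
\hat V_t^Z=\frac1{u_n}\sum_{i=lk_n+1}^{(l+1)k_n}(\Delta_i^nZ)^2\,\one_{\{|\Delta_i^nZ|\leq v_n\}},
\end{equation}
where $v_n$ is the jump threshold of Mancini (2009). After the last window, $\hat V_t^Z$ is computed in the same way from the final $k_n$ returns.

The realized distribution function is
\begin{equation}
\widehat H_{n,T}(x,y)=\frac1T\int_0^T\one_{\{\hat V_t^X\leq x,\ \hat V_t^Y\leq y\}}\,\dd t,\qquad (x,y)\in[0,\infty]^2.
\end{equation}
Its margins are $\widehat F$ and $\widehat G$. We set $\widehat Q^X(u)=\inf\{x\geq0:\widehat F(x)\geq u\}$ and define $\widehat Q^Y$ likewise. CLLP give two expressions for the realized copula $\widehat C_{n,T}(u,v)$:
\begin{equation} \label{equation:copula}
\frac1T\int_0^T\one_{\{\widehat F(\hat V_t^X)\leq u,\ \widehat G(\hat V_t^Y)\leq v\}}\,\dd t
\qquad\text{and}\qquad
\widehat H_{n,T}\big(\widehat Q^X(u),\widehat Q^Y(v)\big).
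\end{equation}
They differ slightly, because $\widehat F$ and $\widehat G$ have atoms. Our result holds for both.

\section{Asymptotic theory} \label{section:theory}

All limits are taken as $\Delta_n\to0$ and $T=T_n\to\infty$. The conditions below are imposed on both assets. We begin with the price coefficients.

\begin{asu} \label{assumption:price}
For every $p\geq1$, $\sup_{t\geq0}\E[|b_t|^p+|\sigma_t|^p]<\infty$. Moreover, $1\wedge|\delta(\omega,t,z)|\leq\Gamma(z)$ for a function $\Gamma$ with $\int(1\wedge\Gamma)^\rho\,\dd\lambda<\infty$, where $\rho\in[1,2)$.
\end{asu}

Assumption 5 of CLLP, in which $\Gamma$ is the envelope of the price jumps, gives this for every such $\rho$. To compare rates below, we take $\rho=\max(r,1)$, where $r$ is their index of price jump activity.

\begin{asu} \label{assumption:sigma}
The process $\sigma_t-\int_0^t\tilde b_s\,\dd s$ is a supermartingale for some progressively measurable $\tilde b$ with $\sup_{t\geq0}\E|\tilde b_t|^p<\infty$ for every $p\geq1$.
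\end{asu}

Under Assumptions 3 and 5 of CLLP, this process is a local martingale and $\tilde b$ has the required moments. With the usual convention that volatility is nonnegative, the process is bounded below on $[0,T]$ by the integrable variable $-\int_0^T|\tilde b_s|\,\dd s$. It is then a supermartingale by Fatou's lemma, whatever the jumps of $\sigma$ are.\footnote{A signed $\sigma$ is covered whenever its local martingale part is a true martingale. This is so under the bounded jump envelope $\tilde\Gamma$ of Assumption $\tilde{\mathrm{B}}$ in CLLP, which the proof of their Lemma 2 uses on the whole time axis. Neither their argument nor ours treats a signed $\sigma$ driven by an arbitrary strict local martingale.}

\begin{asu} \label{assumption:mixing}
The process $(V^X,V^Y)$ is stationary, and its strong mixing coefficients satisfy $\alpha_t=O(t^{-1-\tau})$ for some $\tau>0$.
\end{asu}

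Here, $\alpha_t$ is the supremum of $|\Pb(A\cap A')-\Pb(A)\Pb(A')|$ over $s\geq0$, events $A$ determined by the process up to time $s$, and events $A'$ determined by it from time $s+t$ on. This is Assumption 4 of CLLP.

\begin{asu} \label{assumption:margins}
The margins $F$ and $G$ are Lipschitz on $\mathbb{R}$.
\end{asu}

Assumptions 2 and 6 of CLLP require that the pathwise distribution function $H_T$ of the latent variances is continuous and continuously differentiable, with partial derivatives of bounded expectation. Since $H=\E H_T$, Assumption \ref{assumption:margins} follows by Fubini's theorem.

\begin{asu} \label{assumption:rate}
We have $k_n\asymp\Delta_n^{-\gamma}$ and $v_n\asymp\Delta_n^{\varpi}$ with $\gamma\in(0,1)$ and $\varpi\in(0,1/2)$. For some $\iota>0$,
\begin{equation} \label{equation:rate}
\sqrt T\Big(\Delta_n^{\gamma/2-\iota}+\Delta_n^{(1-\gamma)/2-\iota}+\Delta_n^{1/\rho-1+\varpi-\iota}+\Delta_n^{\gamma-1+2\varpi}\Big)\to0 .
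\end{equation}
\end{asu}

This follows from Assumption 7 of CLLP, which already contains the first two terms.\footnote{Theorem 2 of CLLP mentions $r=2$, but their restriction $(r-1)/r<\varpi<1/2$ can only be met for $r<2$. We cover every $r<2$ and every index $\tilde r\in[0,2]$ of volatility jump activity.} For $r>1$, it also contains $\Delta_n^{\gamma/r-1+\varpi-\iota}$, which dominates our last two terms. For $r\leq1$, it contains $\Delta_n^{\gamma-1+(2-r)\varpi}$, which dominates our fourth term. It also forces $\varpi>(1-\gamma)/2$, so that our second term dominates the third.

CLLP need a further term, $\Delta_n^{(1-\gamma)/(1+\tilde r)-\iota}$, for the volatility jumps. At $\tilde r=2$, it restricts the span to $T=o(\Delta_n^{-2/5})$ for every choice of $\gamma$. In contrast, if $\rho=1$, $\gamma=1/2$, and $\varpi\geq3/8$, then \eqref{equation:rate} permits $T=O(\Delta_n^{-1/2+\epsilon})$ for any $\epsilon>0$.

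We write $\Rightarrow$ for weak convergence with respect to the supremum norm.

\begin{thm} \label{theorem:main}
Let Assumptions \ref{assumption:price}--\ref{assumption:rate} hold.
\begin{enumerate}
\item[(i)] We have $\sqrt T(\widehat H_{n,T}-H)\Rightarrow\mathcal G$ on $[0,\infty]^2$, where $\mathcal G$ is a continuous centered Gaussian process. The covariance of $\mathcal G(x,y)$ and $\mathcal G(x',y')$ is
\begin{equation} \label{equation:covariance}
\int_0^\infty\Big(H_t(x,y,x',y')+H_t(x',y',x,y)-2H(x,y)H(x',y')\Big)\dd t,
\end{equation}
with $H_t(x,y,x',y')=\Pb(V_0^X\leq x,V_0^Y\leq y,V_t^X\leq x',V_t^Y\leq y')$.
\item[(ii)] Define
\begin{equation}
\mathcal C(u,v)=\mathcal G\big(Q^X(u),Q^Y(v)\big)-\partial_uC(u,v)\,\mathcal G\big(Q^X(u),\infty\big)-\partial_vC(u,v)\,\mathcal G\big(\infty,Q^Y(v)\big).
\end{equation}
Then $\sqrt T(\widehat C_{n,T}-C)\Rightarrow\mathcal C$ on $[0,1]^2$ if and only if $\mathcal C$ has continuous paths, almost surely.
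\end{enumerate}
\end{thm}

This is Theorem 2 of CLLP, with two points made precise. First, they print the covariance as $2\int_0^\infty(H_t(x,y,x',y')-H(x,y)H(x',y'))\,\dd t$. That expression equals \eqref{equation:covariance} whenever it is symmetric in the two points, as a covariance must be. In general, it has to be symmetrized.

Second, CLLP leave the regularity of $C$ implicit. The lemma they invoke requires continuous partial derivatives, and they use the continuity of $\mathcal C$ in their corollaries. Part (ii) shows that this continuity is necessary, so we obtain the copula limit in every case where it is true. A sufficient condition is that of Segers (2012): $\partial_uC$ is continuous on $(0,1)\times[0,1]$ and $\partial_vC$ is continuous on $[0,1]\times(0,1)$. Indeed, each derivative is bounded and multiplies a continuous process that vanishes on the excluded edges. The Gumbel copula satisfies this condition.

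The main step of the proof has a simple order calculation behind it. Moving a level by much less than $T^{-1/2}$ does not affect the limit, so each level can be widened to a band of width $\eta$ just below $T^{-1/2}$. Volatility crosses such a band at most about $T/\eta$ times, and each crossing affects one window. The fraction of time that is misclassified is thus about $u_n/\eta$. It is negligible relative to $T^{-1/2}$ when $Tu_n$ is small, which is what the second term in \eqref{equation:rate} ensures.

\section{Conclusion} \label{section:conclusion}

The functional CLT for the realized copula of volatility does not require the volatility path to be recovered. It suffices to estimate window averages and to count crossings. This shortens the proof and permits longer samples when volatility jumps have infinite variation. The crossing bound does not involve the estimator, so it should also apply to noise-robust estimators of the window averages. We have not pursued that extension.

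\appendix

\section{Appendix}

The constant $K$ may change from line to line and may depend on fixed parameters such as $p$, but not on $n$ or $T$. We write $\|\cdot\|_p$ for the $L^p(\Pb)$ norm and $|E|$ for the Lebesgue measure of a set of times. We may assume that $T\geq2$ and $\tau<1$. By \eqref{equation:rate}, we may also assume that $T\leq\Delta_n^{-1}$, so there are at most $\Delta_n^{-2}$ returns and windows.

Besides It\^{o}'s formula, optional sampling, and the Burkholder--Davis--Gundy (BDG) inequality, we use three textbook facts.
\begin{enumerate}
\item[(F1)] Two variables that are bounded by one, and are determined by $(V^X,V^Y)$ up to time $s$ and from time $s+t$ on, respectively, have covariance at most $4\alpha_t$ in absolute value. For complex variables, the bound is $16\alpha_t$ (Ibragimov and Linnik, 1971, Theorem 17.2.1).
\item[(F2)] Bounded processes on $[0,1]^2$ converge weakly to a continuous process if their finite-dimensional laws converge and their moduli of continuity $\omega_T$ satisfy
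\begin{equation} \label{equation:equicontinuity}
\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Pb\big(\omega_T(\eta)>\epsilon\big)=0\quad\text{for every }\epsilon>0
\end{equation}
(see van der Vaart, 1998, Section 18.3).
\item[(F3)] Suppose that $\xi_n\Rightarrow\xi$, where $\xi$ takes values in a set $\mathbb D_0$. If $\Phi_n(x_n)\to\Phi(x)$ whenever $x_n\to x\in\mathbb D_0$, also along subsequences, then $\Phi_n(\xi_n)\Rightarrow\Phi(\xi)$ (van der Vaart, 1998, Theorem 18.11).
\end{enumerate}

The first two lemmas deal with the high-frequency error. We state them for one asset, with margin $F$. For $t$ in a window $I$, let $\bar V_t=u_n^{-1}\int_IV_s\,\dd s$.

\begin{lem} \label{lemma:average}
The maximum of $|\hat V_t-\bar V_t|$ over all windows is $o_P(T^{-1/2})$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lemma:average}]
By BDG, $\|Z'_t-Z'_s\|_p\leq K|t-s|^{1/2}$ for $|t-s|\leq1$ and every $p\geq2$. Let $\sum_i$ run over the returns in a window $I$. It\^{o}'s formula gives
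\begin{equation*}
\frac1{u_n}\sum_i(\Delta_i^nZ')^2-\bar V_t=\frac2{u_n}\int_I\big(Z'_s-Z'_{\lfloor s/\Delta_n\rfloor\Delta_n}\big)\,\dd Z'_s .
\end{equation*}
By the BDG, Minkowski, and Cauchy--Schwarz inequalities, the right side has $L^p$ norm at most $K(\Delta_n/u_n)^{1/2}=Kk_n^{-1/2}$. Its maximum over the windows is therefore $O_P(\Delta_n^{\gamma/2-2/p})$, which is $o_P(T^{-1/2})$ for $p\geq2/\iota$.

Similarly, $\max_i|\Delta_i^nZ'|=O_P(\Delta_n^{1/2-2/p})$ over all returns. For large $p$, this maximum is below $v_n/2$ with probability tending to one. If $|x|\leq v_n/2$, then
\begin{equation*}
\big|(x+y)^2\one_{\{|x+y|\leq v_n\}}-x^2\big|\leq2v_n(|y|\wedge v_n),
\end{equation*}
as is seen by separating $|y|\leq v_n/2$ from $|y|>v_n/2$. It thus remains to bound $2v_n^2u_n^{-1}\sum_i\zeta_i$, where $\zeta_i=1\wedge(|\Delta_i^nJ|/v_n)$.

Condition on $\mathcal F_{(i-1)\Delta_n}$. By BDG and $\rho\leq2$, the $\rho$th absolute moment of the compensated part of $\Delta_i^nJ$ is at most $K\Delta_n\int(1\wedge\Gamma)^\rho\,\dd\lambda$. The other part is nonzero with probability at most $\Delta_n\lambda(\Gamma\geq1)$. The conditional mean of $\zeta_i$ is therefore at most $\pi_n=K\Delta_n^{1/\rho}/v_n$.

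Let $\Lambda=\Delta_n^{-\iota}$, which eventually exceeds $e$. By convexity, $\Lambda^{\zeta_i}\leq1+\Lambda\zeta_i$, so successive conditioning gives $\E\Lambda^{\sum_i\zeta_i}\leq\exp(\Lambda k_n\pi_n)$. Markov's inequality yields
\begin{equation*}
\Pb\Big(\sum_i\zeta_i>\Lambda k_n\pi_n+3/\iota\Big)\leq\Lambda^{-3/\iota}=\Delta_n^3 .
\end{equation*}
Hence, with probability at least $1-\Delta_n$, every window satisfies
\begin{equation*}
\frac{2v_n^2}{u_n}\sum_i\zeta_i\leq K\big(\Delta_n^{1/\rho-1+\varpi-\iota}+\Delta_n^{\gamma-1+2\varpi}\big)=o(T^{-1/2}).\qedhere
\end{equation*}
\end{proof}

The next lemma is the crossing count. It shows that $\hat V$ and $V$ are rarely on opposite sides of a band, uniformly in the location of the band.

\begin{lem} \label{lemma:crossing}
Fix $L\geq1$ and put $M=\lceil L\sqrt T\rceil$. For $w\in\mathbb R$, let $E_w$ be the set of $t\in[0,T]$ at which one of $F(V_t)$ and $F(\hat V_t)$ is at most $w$ and the other is at least $w+5/M$. Then $\sup_w|E_w|=o_P(\sqrt T)$.
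\end{lem}

\begin{proof}[Proof of Lemma \ref{lemma:crossing}]
(1) \textit{One band}: Fix $a\in\mathbb R$, $\eta\in(0,1]$, $p\geq2$, and an integer $m$. Starting from $R_0=0$, define
\begin{equation*}
S_l=T\wedge\inf\{t\geq R_{l-1}:\sigma_t<a\},\qquad R_l=T\wedge\inf\{t\geq S_l:\sigma_t>a+\eta\}.
\end{equation*}
Let $N=\#\{1\leq l\leq m:R_l<T\}$ be the number of upcrossings of $[a,a+\eta]$, capped at $m$. Each completed upcrossing gains at least $\eta$, and the unfinished one loses at most $|\sigma_T-a|$. Thus, for $1\leq i\leq m$,
\begin{equation*}
\sum_{l=i+1}^m(\sigma_{R_l}-\sigma_{S_l})\geq\eta(N-i)-|\sigma_T-a|\qquad\text{on }\{N\geq i\}\in\mathcal F_{R_i}.
\end{equation*}
Integrate over this event. Assumption \ref{assumption:sigma} and optional sampling give
\begin{equation*}
\eta\,\E(N-i+1)^+\leq\E\big[\xi\one_{\{N\geq i\}}\big],\qquad\text{where }\xi=1+|\sigma_T-a|+\int_0^T|\tilde b_s|\,\dd s.
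\end{equation*}
Multiply by $i^{p-2}$ and sum over $i$. Since $\sum_{i=1}^Ni^{p-2}(N-i+1)\geq\int_0^Nx^{p-2}(N-x)\,\dd x\geq N^p/p^2$, we obtain $\eta\,\E N^p\leq p^2\,\E[\xi N^{p-1}]$. By H\"{o}lder's inequality,
\begin{equation} \label{equation:doob}
\|N\|_p\leq p^2\|\xi\|_p/\eta\leq K(T+|a|)/\eta .
\end{equation}
Letting $m\to\infty$ removes the cap.

Say that a window \emph{straddles} the band if $\sigma$ takes a value below $a$ and a value above $a+\eta$ in it. Pair off the straddling windows in chronological order. Each pair contains an upcrossing, so there are at most $2N+1$ such windows.

(2) \textit{All bands}: For $1\leq j<M$, choose $a_j>0$ with $F(a_j^2)=j/M$. Since $1/M\leq\Pb(|\sigma_0|>a_j)\leq Ka_j^{-p}$, we have $a_j\leq KM^{1/p}$. Assumption \ref{assumption:margins} gives $a_{j+1}^2-a_j^2\geq1/(KM)$. Hence, $a_{j+1}-a_j\geq\eta$ for $\eta=M^{-1-1/p}/K$.

Consider the fewer than $2M$ bands $\pm[a_j,a_j+\eta]$. Let $N^*$ be the largest number of windows that straddle any one of them. By \eqref{equation:doob},
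\begin{equation*}
\|N^*\|_p\leq KM^{1/p}\,T/\eta\leq KT^{3/2+1/p}.
\end{equation*}

By Lemma \ref{lemma:average} and Assumption \ref{assumption:margins}, with probability tending to one, $|F(\hat V_t)-F(\bar V_t)|\leq1/M$ in every window. On this event, take a window that meets $E_w$. Since $\bar V_t$ is an average of $V$ over the window, the window contains times $s$ and $s'$ with
\begin{equation*}
F(V_s)\leq w+1/M\qquad\text{and}\qquad F(V_{s'})\geq w+4/M.
\end{equation*}
Two points $j/M$ and $(j+1)/M$ lie strictly between these bounds, with $j$ depending only on $w$. Then $|\sigma_s|<a_j$ and $|\sigma_{s'}|>a_j+\eta$, so the window straddles one of the two bands $\pm[a_j,a_j+\eta]$. Allowing for the interval after the last window, we conclude that
\begin{equation*}
T^{-1/2}\sup_w|E_w|\leq T^{-1/2}u_n(2N^*+1)=O_P\big(u_nT^{1+1/p}\big).
\end{equation*}
For $1/p\leq2\iota$, we have $u_nT^{1+1/p}\leq KT\Delta_n^{1-\gamma-2\iota}$, which tends to zero by \eqref{equation:rate}.
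\end{proof}

We turn to the sampling error. For a Borel function $f:[0,1]^2\to[-1,1]$, let
\begin{equation*}
B_T(f)=\frac1{\sqrt T}\int_0^T\big(f(U_t)-\E f(U_0)\big)\,\dd t,\qquad
\avar(f)=2\int_0^\infty c_f(t)\,\dd t,
\end{equation*}
where $c_f(t)=\mathrm{cov}(f(U_0),f(U_t))$. We have $\mathrm{var}\,B_T(f)=2\int_0^T(1-t/T)c_f(t)\,\dd t$, and (F1) gives $|c_f(t)|\leq\min\{4\alpha_t,\E f^2(U_0)\}$. Integration shows that, uniformly in $f$ and in Borel sets $E$,
\begin{equation} \label{equation:variance}
\mathrm{var}\int_Ef(U_t)\,\dd t\leq K|E|,\quad
|\mathrm{var}\,B_T(f)-\avar(f)|\leq KT^{-\tau},\quad
0\leq\avar(f)\leq K\big(\E f^2(U_0)\big)^{\tau/2}.
\end{equation}

\begin{lem} \label{lemma:blocking}
Let $\kappa=\tau/24$. Uniformly in $f$ as above, $\theta\in\mathbb R$, and $\epsilon\in(0,1]$,
\begin{align}
\big|\E e^{\ii\theta B_T(f)}-e^{-\theta^2\avar(f)/2}\big|&\leq K(1+\theta^4)T^{-\kappa}, \label{equation:cf}\\
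\Pb\big(|B_T(f)|\geq\epsilon\big)&\leq K\epsilon^{-4}\big(\avar(f)^2+T^{-\kappa}\big). \label{equation:tail}
\end{align}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lemma:blocking}]
Put $\beta=2\kappa$. Divide $[0,T]$ into $m=\lceil T^{1/2+\beta}\rceil$ equal intervals, and delete the final fraction $T^{-\beta}$ of each. By \eqref{equation:variance}, the deleted part of $B_T(f)$ has variance at most $KT^{-\beta}$. It changes the characteristic function by at most $K|\theta|T^{-\kappa}$.

What remains is a sum of $m$ centered, identically distributed terms $\xi_l$. They satisfy $|\xi_l|\leq2T^{-\beta}$ and, by \eqref{equation:variance}, $m\E\xi_1^2=\avar(f)+O(T^{-\beta})$. They are separated by gaps of length $q\asymp T^{1/2-2\beta}$. Applying (F1) $m-1$ times gives
\begin{equation*}
\big|\E e^{\ii\theta\sum_l\xi_l}-(\E e^{\ii\theta\xi_1})^m\big|\leq16m\alpha_q\leq KT^{5\beta-\tau/2}=KT^{-\beta}.
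\end{equation*}
Taylor's formula gives
\begin{equation*}
\big|\E e^{\ii\theta\xi_1}-e^{-\theta^2\E\xi_1^2/2}\big|\leq|\theta|^3\E|\xi_1|^3+\theta^4(\E\xi_1^2)^2\leq K(1+\theta^4)T^{-\beta}/m.
\end{equation*}
Taking $m$th powers multiplies this difference by at most $m$, and \eqref{equation:cf} follows.

Next, $(1-\cos y)^2=\frac32-2\cos y+\frac12\cos2y$, and this function is at most $y^4/4$. Comparing $B_T(f)$ with a Gaussian variable through \eqref{equation:cf}, at $\theta$ and at $2\theta$, we get
\begin{equation*}
\E\big(1-\cos\theta B_T(f)\big)^2\leq\theta^4\avar(f)^2+K(1+\theta^4)T^{-\kappa}.
\end{equation*}
Now average over $\theta\in[0,2/\epsilon]$. If $|y|\geq\epsilon$, the average of $1-\cos\theta y$ is at least $1/2$, so the average of its square is at least $1/4$. This proves \eqref{equation:tail}.
\end{proof}

For $\z=(u,v)\in\mathbb R^2$, let $D_T(\z)=T^{-1}\int_0^T\one_{\{U_t\leq\z\}}\,\dd t$ and $B_T(\z)=\sqrt T(D_T(\z)-C(\z))$. Let $\omega_T$ be the modulus of continuity of $B_T$ for the maximum norm on $\mathbb R^2$. Almost surely, $U$ spends no time on the coordinate axes. Thus, $B_T$ vanishes there, and $\omega_T$ is the same on $\mathbb R^2$ as on $[0,1]^2$.

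\begin{lem} \label{lemma:donsker}
Condition \eqref{equation:equicontinuity} holds, and $B_T\Rightarrow\mathcal B$ on $[0,1]^2$. Here, $\mathcal B$ is a continuous centered Gaussian process such that $\mathcal G(x,y)=\mathcal B(F(x),G(y))$ has covariance \eqref{equation:covariance}.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lemma:donsker}]
Applying \eqref{equation:cf} to linear combinations of indicators gives finite-dimensional convergence. The covariance is obtained by polarizing the quadratic form $\avar$. By (F2), only \eqref{equation:equicontinuity} remains.

(1) \textit{Dyadic rectangles}: Partition $(0,1]^2$ into half-open rectangles $A$ with sides $2^{-i}$ and $2^{-j}$, and call them of type $(i,j)$. Let $\Theta_{ij}=\max_A|B_T(\one_A)|$. Suppose that $h=\max(i,j)$ is at most $\bar h=\lceil\log_2T\rceil$, and put $g=\lfloor\kappa h/2\rfloor$.

Group the rectangles into $2^g$ strips $S$ of width $2^{-g}$, cutting along a coordinate in which they have side $2^{-h}$. As $U_0$ has uniform margins, $\Pb(U_0\in S)=2^{-g}$. Let $f_S=\sum_{A\subset S}e_A\one_A$, where the $e_A$ are independent fair signs, independent of $U$. Write $\E_e$ for the average over the signs. By \eqref{equation:variance}, and because the cross terms between strips average to zero,
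\begin{equation*}
\avar(f_S)\leq K2^{-g\tau/2},\qquad\sum_S\E_e\avar(f_S)=\E_e\avar\Big(\sum_Sf_S\Big)\leq K.
\end{equation*}
If $|B_T(\one_A)|\geq\epsilon$ for some $A\subset S$, then flipping $e_A$ moves $B_T(f_S)$ by at least $2\epsilon$. In that case, $|B_T(f_S)|\geq\epsilon$ for at least half of the sign patterns. Hence, by \eqref{equation:tail},
\begin{equation*}
\Pb(\Theta_{ij}\geq\epsilon)\leq K\epsilon^{-4}\sum_S\big(\E_e[\avar(f_S)^2]+T^{-\kappa}\big)\leq K\epsilon^{-4}\big(2^{-g\tau/2}+2^gT^{-\kappa}\big).
\end{equation*}
Since $2^h\leq2T$, the right side is at most $K\epsilon^{-4}2^{-5ch}$, where $c=\kappa\tau/20$. It follows that $\Pb(\Theta_{ij}\geq2^{-ch})\leq K2^{-ch}$. There are $2h+1$ types with $\max(i,j)=h$, so
\begin{equation} \label{equation:sum}
\Pb(\Sigma_h\geq\epsilon_h)\leq K\epsilon_h,\quad\text{where }\Sigma_h=\sum_{h\leq\max(i,j)\leq\bar h}\Theta_{ij}\ \text{ and }\ \epsilon_h=\sum_{l\geq h}(2l+1)2^{-cl}.
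\end{equation}

(2) \textit{Chaining}: For $\z\in[0,1]^2$ and $h\leq\bar h$, let $\z_h$ be $\z$ rounded down to the grid of mesh $2^{-h}$. By binary expansion, $(0,\z_{\bar h}]\setminus(0,\z_h]$ is a disjoint union of rectangles, with at most one of each type that occurs in $\Sigma_h$. The same is true of the difference between the quadrants at two adjacent points of the grid of mesh $2^{-h}$. Each of the corresponding increments of $B_T$ is thus at most $\Sigma_h$ in absolute value.

The set $(0,\z]\setminus(0,\z_{\bar h}]$ is covered by one rectangle of type $(\bar h,0)$ and one of type $(0,\bar h)$. Each has probability at most $1/T$, so $|B_T(\z)-B_T(\z_{\bar h})|\leq\Sigma_h+2/\sqrt T$. Finally, two points at distance at most $2^{-h}$ are rounded to grid points at most two steps apart. Altogether,
\begin{equation*}
\omega_T(2^{-h})\leq6\Sigma_h+4/\sqrt T.
\end{equation*}
As $\epsilon_h\to0$, \eqref{equation:equicontinuity} follows from \eqref{equation:sum}.
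\end{proof}

The theorem now follows from Lemmas \ref{lemma:crossing} and \ref{lemma:donsker}.

\begin{proof}[Proof of Theorem \ref{theorem:main}]
Part (i): Fix $L$, and take $M$ and $E_w$ from Lemma \ref{lemma:crossing}. For $t$ outside $E_{F(x)}\cup E_{F(x)-5/M}$,
\begin{equation*}
\one_{\{F(V_t^X)\leq F(x)-5/M\}}\leq\one_{\{\hat V_t^X\leq x\}}\leq\one_{\{F(V_t^X)\leq F(x)+5/M\}}.
\end{equation*}
Multiply by the analogous inequalities for $Y$ and integrate over $t$. With $\z=(F(x),G(y))$ and $\mathbf d=(5/M,5/M)$, Lemma \ref{lemma:crossing} gives, uniformly in $(x,y)$,
\begin{equation*}
D_T(\z-\mathbf d)-o_P(T^{-1/2})\leq\widehat H_{n,T}(x,y)\leq D_T(\z+\mathbf d)+o_P(T^{-1/2}).
\end{equation*}
Since $C$ is Lipschitz, $\sqrt T|D_T(\z\pm\mathbf d)-D_T(\z)|\leq10/L+\omega_T(5/M)$. The last term is $o_P(1)$ by Lemma \ref{lemma:donsker}, and $L$ is arbitrary. Therefore,
\begin{equation} \label{equation:expansion}
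\sup_{(x,y)\in[0,\infty]^2}\Big|\sqrt T\big(\widehat H_{n,T}(x,y)-H(x,y)\big)-B_T\big(F(x),G(y)\big)\Big|=o_P(1),
\end{equation}
and part (i) follows from Lemma \ref{lemma:donsker}.

Part (ii): Let $\chi_T$ be the size of the largest atom of $\widehat F$ or $\widehat G$. By \eqref{equation:expansion}, \eqref{equation:equicontinuity}, and the continuity of $F$ and $G$, we have $\chi_T=o_P(T^{-1/2})$. Note that $0\leq\widehat F(\widehat Q^X(u))-u\leq\chi_T$, and similarly for $Y$. Since $\hat V^X$ is a step function, the conditions $\widehat F(\hat V_t^X)\leq u$ and $\hat V_t^X\leq\widehat Q^X(u)$ agree for almost every $t$ with $\hat V_t^X\neq\widehat Q^X(u)$. The two expressions in \eqref{equation:copula} thus differ by at most $2\chi_T$, and we work with the second.

For $\z=(u,v)\in[0,1]^2$, put $\hat\z=(\hat u,\hat v)=\big(F(\widehat Q^X(u)),G(\widehat Q^Y(v))\big)$. Evaluate \eqref{equation:expansion} at the realized quantiles, jointly and in each margin. Uniformly in $\z$,
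\begin{align*}
\phi_T(\z)&\equiv\sqrt T\big(\widehat C_{n,T}(\z)-C(\hat\z)\big)=B_T(\hat\z)+o_P(1),\\
\psi_T(\z)&\equiv\sqrt T(\z-\hat\z)=\big(B_T(\hat u,1),B_T(1,\hat v)\big)+o_P(1).
\end{align*}
The second line shows that $\hat\z-\z=o_P(1)$ uniformly, so \eqref{equation:equicontinuity} lets us remove the hats on the right. Hence, $(\phi_T,\psi_T)\Rightarrow(\mathcal B,\psi)$, where $\psi(u,v)=(\mathcal B(u,1),\mathcal B(1,v))$. Moreover, $\mathcal C=\mathcal B-\nabla C\cdot\psi$, and
\begin{equation*}
\sqrt T\big(\widehat C_{n,T}(\z)-C(\z)\big)=\phi_T(\z)-\sqrt T\Big(C(\z)-C\big(\z-\psi_T(\z)/\sqrt T\big)\Big).
\end{equation*}

Suppose that $\mathcal C$ is continuous, so that $\nabla C\cdot\psi$ is too. By (F3), it suffices to show that
\begin{equation} \label{equation:derivative}
\sqrt T\Big(C(\z)-C\big(\z-\psi_T(\z)/\sqrt T\big)\Big)\to\nabla C(\z)\cdot\psi(\z)\quad\text{uniformly in }\z,
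\end{equation}
whenever $\psi_T$ are nonrandom functions that keep the argument in $[0,1]^2$, $\psi_T\to\psi$ uniformly, and both $\psi$ and $\nabla C\cdot\psi$ are continuous.

Let $O$ be the part of $[0,1]^2$ within distance $(1+\sup|\psi_T|)/\sqrt T$ of $\z$. By the mean value inequality, the left side of \eqref{equation:derivative} lies between the infimum and the supremum of $\nabla C(\w)\cdot\psi_T(\z)$ over $\w\in O$. (For a Lipschitz function, this inequality follows by mollification for segments in the interior of $O$, and then by continuity.) Since $\nabla C$ is bounded, uniform continuity gives
\begin{equation*}
\nabla C(\w)\cdot\psi_T(\z)=\nabla C(\w)\cdot\psi(\w)+o(1)=\nabla C(\z)\cdot\psi(\z)+o(1),
\end{equation*}
uniformly in $\z$ and $\w\in O$. This proves \eqref{equation:derivative}.

Conversely, we have $|\widehat C_{n,T}(u,v)-\widehat C_{n,T}(u',v')|\leq|u-u'|+|v-v'|+2\chi_T$. The limit at zero of the modulus of continuity of $\sqrt T(\widehat C_{n,T}-C)$ is therefore at most $2\sqrt T\chi_T=o_P(1)$. This functional is continuous in the supremum norm, so it vanishes almost surely at any weak limit. Thus, convergence to $\mathcal C$ forces $\mathcal C$ to have continuous paths.
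\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item B\"{u}cher, A., J. Segers, and S. Volgushev, 2014, ``When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs,'' \textit{Annals of Statistics}, 42, 1598--1634.

\item B\"{u}cher, A., and S. Volgushev, 2013, ``Empirical and sequential empirical copula processes under serial dependence,'' \textit{Journal of Multivariate Analysis}, 119, 61--70.

\item Christensen, K., W. Liu, Z. Liu, and Y. Potiron, 2026, ``The realized copula of volatility,'' arXiv:2604.15811.

\item Christensen, K., M. Thyrsgaard, and B. Veliyev, 2019, ``The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing,'' \textit{Journal of Econometrics}, 212, 556--583.

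\item Dedecker, J., M. Kroll, F. Merlev\`{e}de, and M. Wendler, 2026, ``The empirical process of strongly mixing data,'' arXiv:2612.26461.

\item Dehay, D., 2005, ``On invariant distribution function estimation for continuous-time stationary processes,'' \textit{Bernoulli}, 11, 933--948.

\item Dellacherie, C., and P.-A. Meyer, 1982, \textit{Probabilities and Potential B: Theory of Martingales}, North-Holland, Amsterdam.

\item Fermanian, J.-D., D. Radulovi\'{c}, and M. Wegkamp, 2004, ``Weak convergence of empirical copula processes,'' \textit{Bernoulli}, 10, 847--860.

\item Ibragimov, I. A., and Yu. V. Linnik, 1971, \textit{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, Groningen.

\item Jacod, J., and P. Protter, 2012, \textit{Discretization of Processes}, Springer, Berlin.

\item Li, J., V. Todorov, and G. Tauchen, 2013, ``Volatility occupation times,'' \textit{Annals of Statistics}, 41, 1865--1891.

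\item Mancini, C., 2009, ``Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps,'' \textit{Scandinavian Journal of Statistics}, 36, 270--296.

\item Rio, E., 2000, \textit{Th\'{e}orie asymptotique des processus al\'{e}atoires faiblement d\'{e}pendants}, Springer, Berlin.

\item Segers, J., 2012, ``Asymptotics of empirical copula processes under non-restrictive smoothness assumptions,'' \textit{Bernoulli}, 18, 764--782.

\item van der Vaart, A. W., 1998, \textit{Asymptotic Statistics}, Cambridge University Press, Cambridge.

\end{list}

\end{document}
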